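\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exple}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lmix}{\Lambda_{\mathrm{mix}}}
\newcommand{\Lsep}{\Lambda_{\mathrm{sep}}}
\newcommand{\Popt}{\Phi_{\mathrm{opt}}}
\newcommand{\Prs}{\Phi_{\mathrm{RS}}}
\newcommand{\Psep}{\Phi_{\mathrm{sep}}}

\title{Mixing Matrix--Vector Jobs in Multi-access Systems\\ with MDS Coded Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-access computing system, each job asks for the product of one of $k$ stored matrices with its own input vector. Servers holding MDS coded combinations of the matrices can absorb a surge in any job type, but a job served by coded servers alone occupies $k$ of them. We ask whether this cost persists when the dispatcher may \emph{mix} jobs, that is, send the servers linear combinations of the inputs. Over the reals and in exact arithmetic, the answer depends on which MDS code is used. Let $m$ be the number of coded servers, and let $r_i$ be the capacity of the systematic servers of type $i$ minus the arrival rate of that type. No MDS code can serve traffic that violates $2\sum_i\max\{-r_i,0\}-\min_i|r_i|\le m$, and for fixed $k$ almost every code attains this bound up to $o(m)$. The cost thus falls from $k$ tasks per job to about two. For Reed--Solomon codes with $m\ge 2k-1$ we find the exact capacity region, in which a surge in a single type gains nothing from mixing. For fixed $\varepsilon$, we construct MDS codes that attain a fraction $1-\varepsilon$ of the bound with $m=k^{O(\log\log k)}$. Without mixing, and for $\varepsilon<1/3$, this requires $m=2^{\Omega(k)}$ for every linear code. Finally, with equal server shares and a growing but sublinear number of MDS coded servers, mixing raises the number of critically loaded types that can benefit from coding from about $\sqrt k$ to about $k/2$.
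\end{abstract}

\section{Introduction}

An inference service keeps several large models on a pool of servers, and the demand for each model changes faster than the models can be moved. Erasure coding offers a way to share capacity without moving data. If the models are matrices $A_1,\dots,A_k$ and a job of type $i$ asks for $A_ix$, then a server that stores a linear combination of the matrices can contribute to jobs of every type \cite{allerton,srr}. Choudhury, Wang and Joshi \cite{cwj} analyzed a system in which dedicated servers are supplemented by $m$ servers carrying a maximum-distance-separable (MDS) code. They determined its service capacity region and showed that a few coded servers can greatly shorten response times under skewed traffic.

The weakness of this design is the number of tasks that a coded job creates. When no dedicated server has spare capacity, the job must visit $k$ coded servers, so the $m$ coded servers carry a rate of only $m/k$. For a similar reason, when the types have equal shares of the servers, only about $\sqrt k$ of them can benefit from coding at the same time \cite[Section 4.1]{cwj}. Much of the work is wasted: the $k$ responses determine all of $A_1x,\dots,A_kx$, and the job wants only one.

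This accounting treats a computation like a download. Unlike a download, however, the product $A_ix$ is linear in the input as well as in the stored data. A server needs the same time to process $x+2y$ as to process $x$. We therefore ask: \emph{what is the service capacity of the same servers if the dispatcher may combine the inputs of different jobs?}

\subsection{Main Contributions}

We answer this question for matrix--vector jobs over the reals, with exact arithmetic and a dispatcher that forms linear combinations of inputs and of responses.

Theorem~\ref{thm:opt} gives a closed-form outer bound on the capacity region of every MDS code. It also shows that, for fixed $k$ and large $m$, almost every code attains the bound asymptotically. In particular, coded servers with random coefficients can absorb any pattern of overload of total rate $(1/2-o(1))m$, in place of $m/k$.

Without mixing, all MDS codes have the same region. With mixing they do not. Theorem~\ref{thm:rs} gives the exact region of Reed--Solomon codes for $m\ge2k-1$. The overload they can absorb is, for some traffic, smaller than that of a random code by a factor approaching $k/2$.

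Our guarantee for random codes needs $m$ at least exponential in $k$. Theorem~\ref{thm:short} constructs MDS codes that attain a fraction $1-\varepsilon$ of the outer bound with $m=k^{O(\log\log k)}$, for any fixed $\varepsilon$. It also shows that, for $\varepsilon<1/3$, no linear code, MDS or not, can do so without mixing unless $m=2^{\Omega(k)}$.

Theorem~\ref{thm:delay} accounts for the time spent waiting for a batch to form. In a heavy-traffic regime with $m\to\infty$ and $m$ sublinear in the number of servers, it extends the order-wise reduction in response time found in \cite{cwj} from about $\sqrt k$ types to about $k/2$ when shares are equal.

\subsection{Related Work}

The service capacity region was introduced in \cite{allerton} and developed in \cite{anderson,srr,cwj}. Later papers design codes for a target region or analyze particular code families \cite{kazemi,ly,oval}. In these works each request is assigned its own recovery set, and this includes the treatments of matrix--vector jobs in \cite[Section II-C]{srr} and \cite{cwj}. We are not aware of earlier work on the region when jobs are mixed.

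Encoding both factors of a product is standard in coded computing. The closest works are Lagrange coded computing \cite{lcc} and cross-subspace alignment \cite{csa}, which obtain $k$ products $A_1x_1,\dots,A_kx_k$ from $2k-1$ tasks. There the matrices are encoded for a given batch, with one product per matrix. Here the stored code is fixed before the demand is known, and a batch may contain many jobs of one type and none of another. Our scheme for Reed--Solomon codes is Lagrange coded computing with the dedicated servers as extra evaluation points. The new part of Theorem~\ref{thm:rs} is that no scheme, of any batch size, does better.

Our other constructions also adapt known tools. The schemes for random codes use the monomial interference alignment of Cadambe and Jafar \cite{cj}, which was applied to storage repair in \cite{repair}. We combine it with the partial-fraction identity behind \cite{csa}. The short codes select exponents so that only unwanted terms of a polynomial product collide, as in \cite{gasp}. Our exponents are an arithmetic version of the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{fischer} and of Goel, Kapralov and Khanna \cite{gkk}.

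Our converses use a dimension count of the kind familiar from tensor rank \cite{bcs}, minimal polynomial bases \cite{forney}, and the entropy argument for two-query locally decodable codes \cite{gkst} (see \cite{ds} for that bound over arbitrary fields). Amortized local decoding \cite{blocki} shares queries among different message symbols. Mixing saves tasks even when all jobs concern the same matrix.

\section{Problem Formulation}\label{sec:model}

There are $k\ge2$ real matrices $A_1,\dots,A_k$ of the same shape. Jobs of type $i$ arrive as independent Poisson processes with rates $\lambda_i$. Each brings a vector $x$ and asks for $A_ix$. We write $[k]=\{1,\dots,k\}$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

\paragraph{Coded System.}
Server $\ell$ stores $\sum_jg_{\ell j}A_j$ for a nonzero vector $g_\ell\in\R^k$. There are $n_i$ \emph{systematic} servers of type $i$, with $g_\ell=e_i$, and $m\ge1$ \emph{coded} servers, for a total of $n$. The vectors of the coded servers form an $m\times k$ matrix $G$. The code is \emph{MDS} if every square submatrix of $G$ is nonsingular. We single out two families of MDS codes.
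\begin{itemize}
\item A code is \emph{generic} if the entries of $G$ are algebraically independent over $\mathbb Q$. Almost every $G$ is generic.
\item In a \emph{Reed--Solomon} code, coded server $\ell$ stores $A(z_\ell)$. Here $A(z)$ is the polynomial of degree less than $k$ with $A(a_j)=A_j$, and the reals $a_1,\dots,a_k,z_1,\dots,z_m$ are distinct.
\end{itemize}
Multiplying rows or columns of $G$ by nonzero scalars affects nothing below. After such a scaling, a Reed--Solomon code has the Cauchy form $g_{\ell j}=1/(z_\ell-a_j)$.

A \emph{task} sends one vector to one server, which returns the product with its stored matrix. The following example shows how mixing saves tasks.

\begin{exple}\label{ex:five}
Let $k=3$, and let five coded servers store $A_1+p_\ell A_2+q_\ell A_3$. Serving two type $1$ jobs separately on these servers takes six tasks. Suppose instead that their inputs $x,y$ are mixed, and server $\ell$ receives $p_\ell x+q_\ell y$. It returns
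\[
p_\ell\,A_1x+q_\ell\,A_1y+p_\ell^2\,A_2x+p_\ell q_\ell\,(A_2y+A_3x)+q_\ell^2\,A_3y .
\]
Two unwanted products appear only through their sum, so there are five unknown vectors. The five responses determine all of them unless the points $(p_\ell,q_\ell)$ lie on a conic through the origin. Generic points do not lie on such a conic, but the points of a Reed--Solomon code do.
\end{exple}

\paragraph{Mixing Schemes.}
Consider $L$ jobs with inputs $x_1,\dots,x_L$ and types $i(1),\dots,i(L)$. Suppose task $t$ sends $\sum_lu_{tl}x_l$ to a server whose vector we denote by $g_t$. The response is $\sum_{j,l}g_{tj}u_{tl}A_jx_l$, which is described by the $k\times L$ matrix $g_tu_t^{\top}$.

\begin{defn}[Scheme]
A collection of $N$ tasks is a \emph{scheme} for these jobs if every answer is a fixed linear combination of the responses, that is,
\begin{equation}\label{eq:span}
e_{i(l)}e_l^{\top}\in\operatorname{span}\{g_tu_t^{\top}:t\in[N]\}\qquad\text{for all }l\in[L].
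\end{equation}
We write $L_i$ for the number of jobs of type $i$, $N_i$ for the number of tasks at systematic servers of type $i$, and $N_c$ for the number of tasks at coded servers. A server may receive several tasks.
\end{defn}

By duality, \eqref{eq:span} is equivalent to the following condition on matrices $F\in\R^{k\times L}$:
\begin{equation}\label{eq:dual}
g_t^{\top}Fu_t=0\ \text{ for all }t\quad\Longrightarrow\quad F_{i(l),l}=0\ \text{ for all }l .
\end{equation}

\begin{remark}
Some limit on the dispatcher is necessary, since it could otherwise download the matrices and do the work itself. For a batch with linearly independent inputs, however, linearity costs nothing. Take any deterministic, possibly adaptive, procedure that is correct for all matrices, and let $y_1,\dots,y_N$ be the vectors it sends in some run. Choose a matrix $\Pi$ with $\Pi x_l=e_l$, and put $u_t=\Pi y_t$. If $g_t^\top Fu_t=0$ for all $t$, add row $j$ of $F\Pi$ to the first row of $A_j$, for each $j$. No response changes, so no answer changes, and \eqref{eq:dual} follows.
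\end{remark}

\paragraph{Queueing Model.}
As in \cite{cwj}, every server has a first-come-first-served queue, and task durations are independent exponentials of mean one. A \emph{mixing policy} may hold jobs at the dispatcher and may at any time issue tasks whose vectors are linear combinations of the inputs received so far. The coefficients do not depend on the entries of the matrices or inputs. A job can leave once its answer is a linear combination of finished responses, in the sense of \eqref{eq:span}. We neglect the time needed to form linear combinations. For a fixed scheme it is linear in the side of a square matrix, whereas a task is quadratic.

\paragraph{Performance Metrics.}
A \emph{plan} assigns rates $\phi_\sigma>0$ to finitely many schemes $\sigma$. It \emph{serves} $\lambda\in\R_{\ge0}^k$ if $\sum_\sigma\phi_\sigma L_i^\sigma\ge\lambda_i$ for all $i$. The \emph{load} of a server is the total rate at which the plan sends it tasks.

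\begin{defn}[Service Capacity Region]
The region $\Lmix$ is the closure of the set of vectors served by plans in which every load is at most one. The region $\Lsep$ is defined in the same way using only schemes with $L=1$.
\end{defn}

Schemes with $L=1$ are the usual recovery sets, so $\Lsep$ is the region studied in \cite{cwj}. Our second metric is the long-run mean response time $\E[T]$, which includes time spent at the dispatcher. The next lemma, proved in Appendix~\ref{app:queue}, shows that $\Lmix$ is the stability region up to its boundary.

\begin{lem}\label{lem:queue}
\emph{(a)} If $\lambda\notin\Lmix$, then under every mixing policy the number of jobs in the system grows linearly in time, almost surely.

\emph{(b)} Suppose $\lambda\ne0$ is served by a plan whose loads are at most $1-\delta$, with $\delta>0$, and whose schemes each have at most $M$ jobs and $M$ tasks. Then a mixing policy that never observes the server queues achieves $\E[T]\le Cn/(\delta\sum_i\lambda_i)$, where $C$ depends only on $k$ and $M$.
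\end{lem}

\paragraph{Organization of the paper.}
Section~\ref{sec:region} gives the capacity regions, Section~\ref{sec:short} reduces the number of coded servers required, and Section~\ref{sec:delay} treats the response time. Complete proofs are in the appendices.

\section{Service Capacity Region}\label{sec:region}

Let $r_i=n_i-\lambda_i$ be the residual capacity of type $i$. Write
\[
D=\sum_ir_i^-\qquad\text{and}\qquad\tau=\max_ir_i^-
\]
for the total and the largest overload. For an MDS code with $m\ge k$, Theorem 1 of \cite{cwj} can be rearranged as
\begin{equation}\label{eq:sep}
\Lsep=\{\lambda\ge0:\Psep(\lambda)\le m\},\qquad \Psep(\lambda)=\sum_{i}(D-r_i^+)^+ .
\end{equation}
Thus $\Psep$ is the coded capacity that the traffic requires when jobs are served separately. With mixing, its role is taken by
\[
\Popt(\lambda)=2D-\min_i|r_i|\qquad\text{and}\qquad\Prs(\lambda)=\sum_i(\tau-r_i)^+-\tau .
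\]

\begin{thm}[Optimal Region for MDS Codes]\label{thm:opt}
\emph{(a)} For every MDS code, each $\lambda\in\Lmix$ satisfies $\Popt(\lambda)\le m$.

\emph{(b)} For $\varepsilon\in(0,1)$ there is $m_0=(k/\varepsilon)^{O(k)}$ such that every generic code with $m\ge m_0$ satisfies, for all $n_1,\dots,n_k$,
\begin{equation}\label{eq:inner}
\{\lambda\ge0:\Popt(\lambda)\le(1-\varepsilon)m\}\subseteq\Lmix .
\end{equation}
Each such $\lambda$ is served, with loads at most one, by schemes with at most $m_0$ jobs and $m_0$ tasks.
\end{thm}

\begin{thm}[Reed--Solomon Region]\label{thm:rs}
For every Reed--Solomon code with $m\ge2k-1$,
\[
\Lmix=\{\lambda\ge0:\Prs(\lambda)\le m\}.
\]
Each such $\lambda$ is served, with loads at most one, by schemes with at most $k$ jobs and $2k-1$ tasks.
\end{thm}

To compare the regions, suppose that $s<k$ types are equally overloaded. The largest total overload that can be served is as follows. The last column holds up to a factor $1-o(1)$ as $m\to\infty$.
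\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
Other types & No mixing & Reed--Solomon & Generic\\\hline
have spare capacity $r_j\ge m$ & $m/s$ & $sm/(2s-1)$ & $sm/(2s-1)$\\
are fully loaded, $r_j=0$ & $m/k$ & $sm/(k+s-1)$ & $m/2$
\end{tabular}
\end{center}
Without mixing, coded servers lose their value as more types become busy. With mixing, a generic coded server is always worth about half a systematic server of whichever type is needed, or more. Reed--Solomon codes are optimal for balanced overloads when the other types have room. When only one type is overloaded, however, $\Prs=\Psep$, and they gain nothing from mixing.

\subsection{Proof Sketch of Theorems \ref{thm:opt} and \ref{thm:rs}}

\paragraph{Outer bound.} Fix a type $j$. Every coded server involves $A_j$, so an input of another type that passes through the coded servers is also multiplied by $A_j$. The responses must make room for this unwanted product as well as for the answer. This gives the factor two.

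\paragraph{Generic codes.} We use the inputs as the coefficients of a homogeneous polynomial of high degree in $k-1$ variables, as in Example~\ref{ex:five}. The unwanted products merge into polynomials of slightly higher degree, which have only slightly more coefficients. This yields a \emph{solo} scheme that serves one type at about two coded tasks per job. It also yields a \emph{joint} scheme that serves $s$ types at about $2s-1$ coded tasks per $s$ jobs, with help from the other types. Together they fill the outer bound (Appendix~\ref{app:opt}).

\paragraph{Reed--Solomon codes.} The tasks impose interpolation conditions on vectors of polynomials in one variable. The degrees in a minimal basis of the solutions sum to at most $N$. We show that each degree is at least one, and that at least $L_i-N_i$ of them are at least $k$ (Appendix~\ref{app:rs}).

\section{Number of Coded Servers}\label{sec:short}

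Substantial savings are possible far below the threshold $m_0$ of Theorem~\ref{thm:opt}, if the code is chosen for the purpose.

\begin{exple}
Let $k=\binom{d+2}{2}$. Choose random points $a_1,\dots,a_k,z_1,\dots,z_m$ in the plane. Let $A(z)$ be the bivariate polynomial of degree at most $d$ with $A(a_j)=A_j$, and let server $\ell$ store $A(z_\ell)$. This code is almost surely MDS. Use $d+1$ inputs of type $i$ as the coefficients of a homogeneous polynomial $x(z)$ of degree $d$ in $z-a_i$, and send $x(z_\ell)$ to server $\ell$. The product $A(z)x(z)$ involves only the $k+d(d+1)$ monomials in $z-a_i$ of degrees $d$ to $2d$, so that many responses almost surely determine it. Its part of degree $d$ is $A_ix(z)$. Fewer than $3k$ coded servers therefore reduce the cost per job from $k$ to $3d/2+1$. With $28$ types and $70$ coded servers, the cost is $10$.
\end{exple}

The next theorem brings the cost close to two with a nearly polynomial number of servers. It also shows that a better code cannot replace mixing.

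\begin{thm}[Short Codes]\label{thm:short}
Let $k\ge3$ and $\varepsilon\in(0,1)$.

\emph{(a)} There is a constant $C_\varepsilon$ such that, for every $m\ge k^{C_\varepsilon\log\log k}$, some MDS code with $m$ coded servers satisfies \eqref{eq:inner} for all $n_1,\dots,n_k$.

\emph{(b)} Consider any code, not necessarily MDS, and any $n_1,\dots,n_k$. If \eqref{eq:inner} holds with $\Lsep$ in place of $\Lmix$, then $m\ge2^{(1-3\varepsilon)k-8}$.
\end{thm}

\subsection{Proof Sketch of Theorem \ref{thm:short}}
The servers store evaluations of a sparse polynomial $\sum_jp^{v_j}A_j$. For each type $i$ we find a set $H_i$ of exponents, of density nearly $1/2$, such that $H_i+v_i$ avoids $H_i+v_j$ for all $j\ne i$. If the inputs are placed at the exponents in $H_i$, nearly half the coefficients of the product are answers. Multiplying by Cauchy coefficients then supplies the joint schemes. For part (b), a cost below three without mixing forces many recovery sets of size two for most types, as in a two-query locally decodable code. The details are in Appendix~\ref{app:short}.

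\section{Response Time Characterization}\label{sec:delay}

\subsection{Traffic Regime}

We use the scaling of \cite{cwj} and, as is done there, ignore rounding. Fix $k$ and positive shares $\alpha_1,\dots,\alpha_k$ that sum to one. Let $n\to\infty$ with $m\to\infty$ and $m=o(n)$. The coded system has $n_i=\alpha_i(n-m)$, and the uncoded system has $\alpha_in$ servers of type $i$. The arrival rates are $\lambda_i=\alpha_in-\beta_i$ with $\beta_i>0$. Under optimal probabilistic routing, the uncoded system has \cite[Section 4.2]{cwj}
\begin{equation}\label{eq:uncoded}
\E[T_{\mathrm{uncoded}}]=\sum_i\frac{\lambda_i}{\sum_j\lambda_j}\cdot\frac{\alpha_in}{\beta_i}.
\end{equation}
Fix a nonempty set $B$ of \emph{critically loaded} types, and assume
\begin{equation}\label{eq:regime}
\beta_i=o(m)\ \text{ for }i\in B,\qquad\beta_j=\omega(m)\ \text{ for }j\notin B .
\end{equation}
This follows the outer-heavy regime of \cite{cwj}, but places no limit on the number of heavy types. Let $\alpha_B=\sum_{i\in B}\alpha_i$. By \eqref{eq:sep}, $\Psep(\lambda)=(|B|\alpha_B+o(1))m$. Without mixing, MDS coding therefore makes the system unstable once $|B|\alpha_B>1$.

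\subsection{Main Result}

\begin{thm}[Response Time with Mixing]\label{thm:delay}
In the regime \eqref{eq:regime}, let
\[
\rho=\begin{cases}2\alpha_B-\min_{i\in B}\alpha_i&\text{for generic codes},\\[2pt]
\alpha_B+(|B|-1)\max_{i\in B}\alpha_i&\text{for Reed--Solomon codes}.\end{cases}
\]
If $\rho<1$, a mixing policy that never observes the server queues achieves
\[
\E[T]=O(n/m)=o(\E[T_{\mathrm{uncoded}}]).
\]
If $\rho>1$, every mixing policy is unstable for all large $n$. If the generic value of $\rho$ exceeds one, this instability holds for every MDS code.
\end{thm}

With equal shares, both families have $\rho=(2|B|-1)/k$. Any set of up to $\lfloor k/2\rfloor$ types can then be critically loaded and still obtain the order-wise gain. For Reed--Solomon codes this needs batches of at most $k$ jobs. The proof, in Appendix~\ref{app:delay}, applies Theorems~\ref{thm:opt} and~\ref{thm:rs} to slightly inflated arrival rates and then uses Lemma~\ref{lem:queue}.

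\section{Conclusion}

For matrix--vector jobs, the cost of $k$ tasks per coded job comes from serving jobs one at a time. With mixing and many coded servers, almost every MDS code reduces the cost to about two and asymptotically attains the best region available to MDS codes. Reed--Solomon codes attain only part of this gain when $k\ge3$.

Several questions remain. We have not determined the smallest $m$ for which Theorem~\ref{thm:short}(a) holds. Our near-optimal schemes use large batches and polynomials of high degree, and we have not studied their numerical conditioning. Finally, the outer bound uses the fact that every coded server involves every matrix, so the region of sparse codes under mixing requires a different argument.

\appendix

\section{Proof of Lemma \ref{lem:queue}}\label{app:queue}

\paragraph{Part (a).}
At time $t$, set to zero the inputs of all jobs that have not left. The finished tasks then form a scheme for the jobs that have left. Let $t'$ be the larger of $t$ and the greatest number of tasks finished by one server. The completions at a server are dominated by a unit-rate Poisson process, so $t'/t\to1$ almost surely. Running the scheme at rate $1/t'$ shows that the vector of departure counts, divided by $t'$, lies in $\Lmix$. The vector of arrival counts, divided by $t'$, tends to $\lambda$. Hence the number of jobs present, divided by $t$, has lower limit at least the $\ell_1$ distance from $\lambda$ to the closed set $\Lmix$. This distance is positive.

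\paragraph{Part (b).}
Group the schemes of the plan by their profile $p=(L_1,\dots,L_k)$. There are at most $(M+1)^k$ profiles. Let $\phi_p$ be the total rate of the schemes with profile $p$. Split the type $i$ arrivals at random among buffers $(p,i)$, so that buffer $(p,i)$ receives a Poisson stream of rate at most $\phi_pL_i$.

Give each profile an independent Poisson clock of rate $(1+\delta/2)\phi_p$. At each tick, remove up to $L_i$ jobs from buffer $(p,i)$ for every $i$, and replace missing jobs by zero inputs. Then choose a scheme $\sigma$ of that profile with probability $\phi_\sigma/\phi_p$ and issue all its tasks.

Consider a buffer with arrival rate $a>0$. Its balance equations across the cut between lengths $h$ and $h+1$ are
\[
a\pi_h=(1+\delta/2)\phi_p(\pi_{h+1}+\dots+\pi_{h+L_i}).
\]
They are solved by the geometric distribution whose ratio $q$ satisfies
\[
q+\dots+q^{L_i}=\frac{a}{(1+\delta/2)\phi_p}\le\frac{L_i}{1+\delta/2}.
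\]
Thus $q<1$ and $q^{L_i}\le1/(1+\delta/2)$. The mean buffer length is $(q+\dots+q^{L_i})/(1-q^{L_i})\le2L_i/\delta$.

Each server receives a compound Poisson stream with groups of at most $M$ tasks and load at most $1-\delta/2$. An $M^X/M/1$ queue with load $\varrho$ and group size $X$ has mean length $\frac{\varrho}{1-\varrho}\cdot\frac{\E[X^2]+\E[X]}{2\E[X]}$, which here is at most $2M/\delta$. Every job that has left its buffer but not the system belongs to a batch with an unfinished task, and a batch has at most $M$ jobs. The mean number of jobs in the system is therefore at most $2M(M+1)^k/\delta+2nM^2/\delta$. Little's law completes the proof. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

\subsection{The Outer Bound}

We will use the \emph{restriction} of a scheme to a set $K$ of types. In \eqref{eq:span}, delete the rows outside $K$ and the columns of jobs whose types are outside $K$. Tasks at systematic servers of types outside $K$ become zero matrices and are discarded. What remains is a scheme for the code formed by the columns of $G$ in $K$. It has the same $N_c$, and the same $L_i$ and $N_i$ for $i\in K$.

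\begin{lem}\label{lem:rank}
Suppose $G$ has no zero entry. For every scheme, every type $j$ and every $B\subseteq[k]\setminus\{j\}$,
\[
N_c\ge(L_j-N_j)+2\sum_{i\in B}(L_i-N_i).
\]
\end{lem}

\begin{proof}
Restrict the scheme to $B\cup\{j\}$. In terms of the totals $N$ and $L$ of the restricted scheme, the claim is $N\ge L+\sum_{i\in B}(L_i-N_i)$.

For $u\in\R^L$, let $\bar u$ be its projection onto the coordinates of jobs with types in $B$. Let $U$ be the span of the vectors $\bar u_t$ over the coded tasks. If job $l$ has type $i\in B$, then row $i$ of \eqref{eq:span} expresses $e_l$ as a combination of the $u_t$ with $g_{ti}\ne0$. These belong to coded tasks or to tasks at systematic servers of type $i$. Hence $U$, together with $\sum_{i\in B}N_i$ further vectors, spans a space of dimension $\sum_{i\in B}L_i$. This gives
\[
\dim U\ge\sum_{i\in B}(L_i-N_i).
\]

Let $\mathcal V$ be the span of the matrices $g_tu_t^\top$. Consider the linear map on $\mathcal V$ that extracts row $j$ and projects it onto the jobs with types in $B$. Its kernel contains the $L$ independent matrices $e_{i(l)}e_l^\top$. It sends $g_tu_t^\top$ to $g_{tj}\bar u_t$, and $g_{tj}\neq0$ for coded tasks, so its image contains $U$. Therefore $N\ge\dim\mathcal V\ge L+\dim U$.
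\end{proof}

An MDS matrix has no zero entry. Take a plan that serves $\lambda$ with loads at most one. Multiply Lemma~\ref{lem:rank} by $\phi_\sigma$ and sum over $\sigma$. Since
\begin{equation}\label{eq:sum}
\sum_\sigma\phi_\sigma N_c^\sigma\le m\qquad\text{and}\qquad\sum_\sigma\phi_\sigma(L_i^\sigma-N_i^\sigma)\ge-r_i,
\end{equation}
the choice $B=\{i\ne j:r_i<0\}$ gives $m\ge-r_j+2(D-r_j^-)=2D-|r_j|$. This holds for every $j$ and passes to the closure, which proves part (a).

\subsection{Reduction to Solo and Joint Plans}

\begin{lem}\label{lem:share}
Let $\kappa\ge1$. Suppose that a code has the following plans.
\begin{itemize}
\item \emph{Solo.} For each type $i$, a plan serves type $i$ at rate one. It uses only coded servers, each with load at most $2\kappa/m$.
\item \emph{Joint.} For each nonempty $B\subseteq[k]$ such that $n_j\ge1$ for all $j\notin B$, a plan serves every type in $B$ at rate one. It puts load at most $(2|B|-1)\kappa/m$ on each coded server, at most $\kappa/n_j$ on each systematic server of a type $j\notin B$, and none elsewhere.
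\end{itemize}
Then every $\lambda\ge0$ with $\Popt(\lambda)\le m/(2\kappa-1)$ is served with loads at most one. In particular, \eqref{eq:inner} holds if $\kappa\le1+\varepsilon/2$.
\end{lem}

\begin{proof}
Serve a rate $\min\{\lambda_i,n_i\}$ of each type $i$ directly, spread evenly over its systematic servers. If $D=0$ we are done. Otherwise let $B=\{i:r_i<0\}$ and $\mu=\min_i|r_i|$. If $\mu>0$, then $n_j\ge r_j>0$ for $j\notin B$, and we run the joint plan for $B$ at rate $\mu/\kappa$. It uses at most $\mu\le r_j$ of the spare capacity of each type $j\notin B$. For each $i\in B$, run the solo plan at the remaining rate $r_i^--\mu/\kappa\ge0$. The load of a coded server, multiplied by $m$, is at most
\[
(2|B|-1)\mu+2\kappa D-2|B|\mu=\Popt(\lambda)+2(\kappa-1)D .
\]
Since $\mu\le D$, we have $D\le\Popt(\lambda)$. The last expression is therefore at most $(2\kappa-1)\Popt(\lambda)\le m$.
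\end{proof}

\subsection{Schemes for Generic Codes}

We regard the coefficients of a coded server as variables $\gamma=(\gamma_1,\dots,\gamma_k)$. Let $f_1,\dots,f_N\in\mathbb Q(\gamma)$ be linearly independent. Then $\det[f_a(\gamma^{(b)})]_{a,b\in[N]}$ is a nonzero rational function of $N$ points $\gamma^{(b)}$, as one sees by induction, expanding along the last point. It is therefore defined and nonzero at any $N$ distinct rows of a generic $G$. Consequently, if the response of a coded server has the form $\sum_af_a(\gamma)y_a$, with vectors $y_a$ that do not depend on the server, then any $N$ coded servers determine all the $y_a$ linearly.

Let $\nu(\Delta)=\binom{\Delta+k-2}{k-2}$ be the number of monomials of degree $\Delta$ in $k-1$ variables.

\paragraph{The solo scheme.}
Use $\nu(\Delta)$ inputs of type $i$ as the coefficients of a homogeneous polynomial $x(\gamma)$ of degree $\Delta$ in the variables $\gamma_j$, $j\ne i$. A coded server is sent $x(\gamma)$ and returns
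\[
\gamma_iA_ix(\gamma)+\sum_{j\ne i}\gamma_jA_jx(\gamma).
\]
The coefficients of the first term are the answers. The second term is homogeneous of degree $\Delta+1$ and does not involve $\gamma_i$. Thus $\nu(\Delta)+\nu(\Delta+1)$ distinct monomials occur, and that many coded servers suffice.

\paragraph{The joint scheme.}
Put $\zeta=1/\gamma_k$ and $w_j=1/\gamma_j-1/\gamma_k$, so that $w_k=0$ and $\gamma_j=1/(\zeta+w_j)$. The quantities $\zeta$ and $w=(w_1,\dots,w_{k-1})$ are independent variables, and
\begin{equation}\label{eq:pf}
\gamma_i\gamma_j=\frac{\gamma_i-\gamma_j}{w_j-w_i}\qquad(i\ne j).
\end{equation}
Let $P=\prod_{i<j}(w_j-w_i)$ and $P_{ij}=P/(w_j-w_i)$. Each $P_{ij}$ is a homogeneous polynomial in $w$ of degree $\binom k2-1$. Put $\Delta'=\Delta+\binom k2-1$.

For each $i\in B$, use $\nu(\Delta)$ inputs of type $i$ as the coefficients of a homogeneous polynomial $x_i(w)$ of degree $\Delta$. A coded server is sent $P\sum_{i\in B}\gamma_ix_i(w)$. By \eqref{eq:pf}, it returns
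\[
\sum_{i\in B}P\gamma_i^2A_ix_i(w)+\sum_{i\in B}\sum_{j\ne i}(\gamma_i-\gamma_j)P_{ij}A_jx_i(w).
\]
Collect the double sum as $\sum_{j=1}^k\gamma_jy_j(w)$. The $y_j$ are homogeneous of degree $\Delta'$. They sum to zero, because each term enters two of them with opposite signs. For $j\notin B$,
\[
y_j(w)=-A_j\sum_{i\in B}P_{ij}(w)x_i(w).
\]
Each coefficient of this polynomial is $A_j$ times a linear combination of inputs. Hence $\nu(\Delta')$ tasks at systematic servers of type $j$ determine $y_j$.

Fix $i_0\in B$ and rewrite the double sum as $\sum_{j\ne i_0}(\gamma_j-\gamma_{i_0})y_j(w)$. After the known terms with $j\notin B$ are subtracted, the response becomes
\[
\sum_{i\in B}P\gamma_i^2A_ix_i(w)+\sum_{j\in B\setminus\{i_0\}}(\gamma_j-\gamma_{i_0})y_j(w).
\]
This is a combination of the functions $P\gamma_i^2w^a$ and $(\gamma_j-\gamma_{i_0})w^b$, where $w^a$ and $w^b$ range over the monomials of degrees $\Delta$ and $\Delta'$. These functions are linearly independent. Indeed, view a linear relation among them as an identity of rational functions of $\zeta$ over $\R(w)$. The double poles at the distinct points $-w_i$ force the coefficients of the first family to vanish. The simple poles at $-w_j$, for $j\ne i_0$, then do the same for the second family. So any $|B|\nu(\Delta)+(|B|-1)\nu(\Delta')$ coded servers determine all the answers.

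\paragraph{Choice of parameters.}
Take $\Delta=\lceil2k^3/\varepsilon\rceil$, and let
\[
\kappa=\frac{\nu(\Delta+\binom k2)}{\nu(\Delta)}=\prod_{a=1}^{k-2}\Big(1+\frac{\binom k2}{\Delta+a}\Big)\le e^{\varepsilon/4}\le1+\frac\varepsilon2 .
\]
Both schemes have at most $m_0=2k\,\nu(\Delta+\binom k2)=(k/\varepsilon)^{O(k)}$ jobs and tasks. For $m\ge m_0$, run a scheme at total rate $1/\nu(\Delta)$, averaged over all choices of servers. The resulting plans satisfy the hypotheses of Lemma~\ref{lem:share}, which proves part (b). \qed

\section{Proof of Theorem \ref{thm:rs}}\label{app:rs}

\subsection{Achievability}\label{app:lagrange}

Let $S$ and $H$ be disjoint sets of types, with $S$ nonempty. Take one job of each type $i\in S$, with input $x_i$. Let $x(z)$ be the polynomial of degree less than $|S|$ with $x(a_i)=x_i$ for $i\in S$. The product $A(z)x(z)$ has degree at most $k+|S|-2$, and its value at $a_i$ is $A_ix_i$. A systematic server of type $j$ can evaluate it at $a_j$, and coded server $\ell$ can evaluate it at $z_\ell$. The jobs can therefore be served by one task for each type in $H$ and one task at each of any $k+|S|-1-|H|$ coded servers.

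Suppose $\Prs(\lambda)\le m$. Serve a rate $\min\{\lambda_i,n_i\}$ of each type directly. If $\tau>0$, run the schemes above at total rate $\tau$, with the following random choices. An overloaded type $i$ belongs to $S$ with probability $r_i^-/\tau$. Any other type $j$ belongs to $H$ with probability $\min\{1,r_j/\tau\}$. Servers are chosen uniformly. The set $S$ is nonempty because it always contains a type with $r_i^-=\tau$. All overloads are served, and no systematic server has load above one. The total coded load is
\[
(k-1)\tau+\sum_ir_i^--\sum_j\min\{\tau,r_j^+\}=\sum_i(\tau-r_i)^+-\tau\le m .
\]

\subsection{Converse}

\begin{lem}\label{lem:module}
For a Reed--Solomon code, every scheme, every $K\subseteq[k]$ and every $i\in K$ satisfy
\[
N_c\ge\sum_{j\in K}(L_j-N_j)+(|K|-1)(L_i-N_i).
\]
\end{lem}

\begin{proof}
Use the Cauchy form of the code, which is preserved by restriction to $K$. We may thus assume $K=[k]$, now allowing $k=1$, and $L\ge1$. The claim becomes
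\begin{equation}\label{eq:rsclaim}
N\ge L+(k-1)(L_i-N_i).
\end{equation}
Associate with task $t$ the point $\xi_t=z_\ell$ if it runs at coded server $\ell$, and $\xi_t=a_j$ if it runs at a systematic server of type $j$. Define
\[
\mathcal M=\{f\in\R[z]^L:\ f(\xi_t)^\top u_t=0\text{ for all }t\}.
\]
The degree of a vector of polynomials is the largest degree of its components.

\emph{Step 1: elements of low degree.} Let $f\in\mathcal M$ have degree less than $k$, and expand
\[
\frac{f(z)}{\prod_j(z-a_j)}=\sum_j\frac{F_j}{z-a_j},\qquad F_j=\frac{f(a_j)}{\prod_{j'\ne j}(a_j-a_{j'})}.
\]
Let $F$ have rows $F_j^\top$. For both kinds of task, $g_t^\top Fu_t$ is a scalar multiple of $f(\xi_t)^\top u_t=0$. By \eqref{eq:dual},
\begin{equation}\label{eq:vanish}
\text{component $l$ of $f$ vanishes at }a_{i(l)},\quad\text{for every job }l .
\end{equation}
In particular, $\mathcal M$ contains no nonzero constant vector.

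\emph{Step 2: a minimal basis.} The set $\mathcal M$ is an $\R[z]$-submodule of real codimension at most $N$. It is therefore free of rank $L$. By the Smith normal form, the determinant of any basis has degree equal to that codimension. Choose a basis $f_1,\dots,f_L$ with the smallest sum of degrees. Its leading coefficient vectors are linearly independent. Otherwise, in a dependence among them, we could lower the degree of a member of largest degree by adding monomial multiples of the others. Hence
\[
\sum_b\deg f_b=\deg\det(f_1,\dots,f_L)\le N .
\]
Let $h$ be the number of basis elements of degree at least $k$. By Step 1 the others have degree at least one, so $N\ge kh+(L-h)=L+(k-1)h$.

\emph{Step 3: counting the elements of high degree.} Let $Y$ be the space of vectors in $\R^L$ that are supported on the jobs of type $i$ and are orthogonal to the $N_i$ vectors $u_t$ with $\xi_t=a_i$. Then $\dim Y\ge L_i-N_i$. For $y\in Y$, the vector
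\[
f(z)=y\prod_{t:\,\xi_t\ne a_i}\frac{z-\xi_t}{a_i-\xi_t}
\]
lies in $\mathcal M$ and has $f(a_i)=y$. Thus $y$ is a real combination of $f_1(a_i),\dots,f_L(a_i)$. Project onto the coordinates of the jobs of type $i$. This fixes $y$, and by \eqref{eq:vanish} it annihilates $f_b(a_i)$ whenever $\deg f_b<k$. So $Y$ lies in the span of $h$ fixed vectors, and $h\ge L_i-N_i$. Together with Step 2, this proves \eqref{eq:rsclaim}.
\end{proof}

Take a plan that serves $\lambda$ with loads at most one. If $\tau=0$, then $\Prs(\lambda)=0$. Otherwise choose $i$ with $r_i=-\tau$, and let $K=\{j:r_j<\tau\}$. Summing Lemma~\ref{lem:module} over the plan and using \eqref{eq:sum} gives
\[
m\ge-\sum_{j\in K}r_j+(|K|-1)\tau=\Prs(\lambda).
\]
Since $\Prs$ is continuous, the inequality passes to the closure. \qed

\section{Proof of Theorem \ref{thm:short}}\label{app:short}

\subsection{The Exponents}

\begin{lem}\label{lem:exp}
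Let $\eta\in(0,1/4)$ and $k\ge3$. There are an integer $M$ with $1/\eta\le M\le k^{O_\eta(\log\log k)}$, distinct integers $v_1,\dots,v_k\ge0$, and sets $H_1,\dots,H_k$ of nonnegative integers, such that:
\begin{enumerate}
\item $H_i+v_j\subseteq\{0,\dots,M-1\}$ for all $i,j$;
\item $H_i+v_i$ and $H_i+v_j$ are disjoint for all $j\ne i$;
\item $|H_i|\ge\frac{1-2\eta}{2(1+\eta)}M$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $b=\lceil2e/\eta\rceil$, $R=\lceil\eta^{-1}\log_2k\rceil$ and $t=\lceil\eta R\rceil$. A uniform word in $[b]^R$ agrees with a fixed word in at least $t$ positions with probability at most
\[
\binom Rtb^{-t}\le\Big(\frac{eR}{tb}\Big)^t\le2^{-t}\le\frac1k .
\]
We can therefore choose $k$ words greedily so that any two agree in fewer than $\eta R$ positions. Record each word by its (position, symbol) pairs. This gives sets $S_1,\dots,S_k\subseteq\{0,\dots,bR-1\}$ of size $R$, with $|S_i\cap S_j|<\eta R$ for $i\ne j$.

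Put $Q=2R$ and $V=Q^{bR}$, and define
\[
v_j=\sum_{s\in S_j}Q^s<V,\qquad\theta_i=\sum_{s\in S_i}Q^{-s-1}.
\]
The $v_j$ are distinct. In the expansion $\theta_iv_j=\sum_{s\in S_i}\sum_{s'\in S_j}Q^{s'-s-1}$, the terms with $s'>s$ are integers. The terms with $s'=s$ contribute $|S_i\cap S_j|/(2R)$. The terms with $s'<s$ contribute at most $R/(Q(Q-1))\le1/(2R)\le\eta/2$. So, modulo one,
\[
\theta_iv_i\in[\tfrac12,\tfrac12+\tfrac\eta2],\qquad\theta_iv_j\in[0,\eta]\quad(j\ne i).
\]
It follows that $\theta_i(v_i-v_j)$ is at distance at least $1/2-\eta$ from every integer.

Let $W=\lceil V/\eta\rceil$ and $M=W+V\le(1+\eta)W$. By averaging over rotations, some half-open arc of length $1/2-\eta$ in $\R/\mathbb Z$ contains $\theta_ih$ for at least $(1/2-\eta)W$ integers $h\in\{0,\dots,W-1\}$. Let $H_i$ be the set of these integers. Properties 1 and 3 are immediate. If $h+v_i=h'+v_j$ with $h,h'\in H_i$ and $j\neq i$, then $\theta_i(v_i-v_j)=\theta_i(h'-h)$ is at distance less than $1/2-\eta$ from an integer. This contradiction proves property 2. Finally, $\log M=O(bR\log Q)=O_\eta(\log k\,\log\log k)$.
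\end{proof}

\subsection{Proof of Part (a)}

Apply Lemma~\ref{lem:exp} with $\eta=\varepsilon/12$, and suppose $m\ge(2k-1)M$. Let $q=\lfloor m/(2k-1)\rfloor\ge M$. Divide the coded servers into $q$ full groups of $2k-1$ servers and at most one incomplete group. Fix distinct reals $a_1,\dots,a_k,z_1,\dots,z_{2k-1}$. Server $d$ of group $c$ has coefficients
\[
g_{(c,d),j}=\frac{p_c^{\,v_j}}{z_d-a_j},
\]
where the reals $p_c$ are still to be chosen.

\paragraph{The MDS property.}
Take a square submatrix and apply the Laplace expansion along its groups of rows. There is one term for each partition of its columns into sets $J_c$, where $|J_c|$ is the number of rows taken from group $c$. The term is $\prod_cp_c^{\sum_{j\in J_c}v_j}$ times a signed product of Cauchy determinants, all of which are nonzero. Since the $v_j$ are distinct, exactly one partition gives the lexicographically largest monomial. It assigns the largest exponents to the first group, the next largest to the second, and so on. Every minor is therefore a nonzero polynomial in the $p_c$. Choose distinct nonzero $p_c$ at which none of these finitely many polynomials vanishes.

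\paragraph{The plans.}
For the solo scheme of type $i$, fix $d$ and any $M$ full groups. Take inputs $x_h$ indexed by $h\in H_i$, and send $\sum_hp_c^{\,h}x_h$ to server $(c,d)$ of each chosen group. The response is the value at $p=p_c$ of
\[
\sum_{j}\sum_{h\in H_i}p^{\,h+v_j}\,\frac{A_jx_h}{z_d-a_j}.
\]
This polynomial has degree less than $M$, so the $M$ responses determine it. By property 2, its coefficient of $p^{h+v_i}$ is $A_ix_h/(z_d-a_i)$. By property 3, the scheme uses at most $2(1+\eta)/(1-2\eta)$ tasks per job.

For the joint scheme, note that each full group is a Reed--Solomon code up to a scaling of columns. The scheme of Appendix~\ref{app:lagrange}, with $S=B$ and $H=[k]\setminus B$, uses any $2|B|-1$ servers of one group and one task for each type outside $B$.

Average both schemes over all choices of servers. The coded load is then spread evenly over $q(2k-1)$ servers. This number is at least $mq/(q+1)\ge m/(1+\eta)$, because $q\ge1/\eta$. Lemma~\ref{lem:share} now applies with
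\[
\kappa=\frac{(1+\eta)^2}{1-2\eta}\le1+6\eta=1+\frac\varepsilon2 .
\]
Since $(2k-1)M=k^{O_\varepsilon(\log\log k)}$, part (a) follows.

\subsection{Proof of Part (b)}

Scale each coded vector so that its first nonzero coordinate is one. Call a coded server \emph{special for $i$} if $i$ is the position of its first or second nonzero coordinate. If $c_i$ servers are special for $i$, then $\sum_ic_i\le2m$.

Let $\delta=(1-\varepsilon)/2$ and fix $i$. The vector $\lambda=(n_1,\dots,n_k)+\delta m\,e_i$ has $\Popt(\lambda)=(1-\varepsilon)m$, so it lies in $\Lsep$. There are finitely many recovery sets, so $\lambda$ is served exactly by some assignment of rates $\phi_{j,J}$ to recovery sets $J$ of types $j$. The total job rate is $n-m+\delta m$, and the total task rate is at most $n$. Hence
\begin{equation}\label{eq:excess}
\sum_{j,J}(|J|-1)\phi_{j,J}\le(1-\delta)m .
\end{equation}

Call a recovery set of type $i$ \emph{ordinary} if it contains neither a systematic server of type $i$ nor a server that is special for $i$. The ordinary sets carry type $i$ traffic at rate at least $\delta m-c_i$. An ordinary set contains no multiple of $e_i$, so it has at least two members.

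Suppose an ordinary set has exactly two members. Then their vectors are nonzero multiples of each other outside coordinate $i$. One of them is nonzero at $i$ and is not special for $i$, so it has two nonzero coordinates before position $i$. The same is then true of the other. Both servers are therefore coded, and by our normalization their vectors agree outside coordinate $i$. They differ at coordinate $i$, since their span contains $e_i$.

Let $f_i$ be the type $i$ rate on these ordinary pairs. All other ordinary sets have at least three members. Thus \eqref{eq:excess} gives $f_i+2(\delta m-c_i-f_i)\le(1-\delta)m$, that is,
\begin{equation}\label{eq:pairs}
f_i\ge(3\delta-1)m-2c_i .
\end{equation}

Let $X=(X_1,\dots,X_k)$ be the vector of a uniformly random coded server. It can be generated by first drawing a set $Z$ and then a uniform member of $Z$, as follows. The set $Z$ equals the ordinary pair $J$ with probability $2\phi_{i,J}/m$. Since loads are at most one, the pairs give each server probability at most $1/m$. With the remaining probability, $Z$ is a single server, chosen so that the result is uniform. When $Z$ is a pair, the coordinates $X_{-i}$ other than $X_i$ are fixed, and $X_i$ is uniform on two values. Writing $\mathsf H$ for entropy in bits,
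\[
\mathsf H(X_i\mid X_{-i})\ge\mathsf H(X_i\mid X_{-i},Z)=2f_i/m .
\]
This holds for every $i$. The chain rule and \eqref{eq:pairs} now give
\[
\log_2m\ge\mathsf H(X)\ge\sum_i\mathsf H(X_i\mid X_{-i})\ge2(3\delta-1)k-8=(1-3\varepsilon)k-8 .
\]
This proves part (b). \qed

\section{Proof of Theorem \ref{thm:delay}}\label{app:delay}

Let $\Phi$ denote $\Popt$ for generic codes and $\Prs$ for Reed--Solomon codes. For a constant $c\in[0,1]$, consider the inflated rates $\lambda'=(1+cm/n)\lambda$. Their residual capacities are $r_i'=\beta_i-\alpha_im-cm\lambda_i/n$. By \eqref{eq:regime},
\[
r_i'=-(1+c+o(1))\alpha_im\quad(i\in B),\qquad r_j'/m\to+\infty\quad(j\notin B).
\]
For large $n$, the overloaded types are exactly those in $B$. The other types neither attain the minimum in $\Popt$ nor contribute to the sum in $\Prs$. In both cases,
\begin{equation}\label{eq:asym}
\Phi(\lambda')=(1+c+o(1))\,\rho\,m .
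\end{equation}

Suppose $\rho>1$, and take $c=0$. Then $\Phi(\lambda)>m$ for large $n$, so $\lambda\notin\Lmix$ by Theorem~\ref{thm:opt}(a) or Theorem~\ref{thm:rs}. Lemma~\ref{lem:queue}(a) gives instability. Theorem~\ref{thm:opt}(a) applies to every MDS code, which gives the last statement of the theorem.

Suppose $\rho<1$. Fix $c,\varepsilon\in(0,1)$ with $(1+c)\rho<1-\varepsilon$. For large $n$, \eqref{eq:asym} gives $\Phi(\lambda')\le(1-\varepsilon)m$, and $m\ge\max\{m_0,2k-1\}$. By Theorem~\ref{thm:opt}(b) or Theorem~\ref{thm:rs}, some plan serves $\lambda'$ with loads at most one, using schemes whose sizes are bounded independently of $n$. Dividing its rates by $1+cm/n$ gives a plan for $\lambda$ with loads at most $1-cm/(2n)$. Since $B$ is nonempty, $\sum_i\lambda_i=\Theta(n)$. Lemma~\ref{lem:queue}(b) therefore gives $\E[T]=O(n/m)$. Finally, the term of \eqref{eq:uncoded} for any $i\in B$ is $\Theta(n/\beta_i)=\omega(n/m)$. \qed

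\end{document}
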